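# Sharp limits on mass sculpting and robust signal detection under arbitrary per-jet mismodelling

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for a resonance assumes that the background mass spectrum is smooth after event selection. Classifiers can destroy this smoothness, and decorrelating them on an imperfect simulation need not restore it. We determine how much smoothness survives. Events consist of $k\ge2$ massless, angularly separated jets with a smooth, compactly supported reference density. Each jet carries an unknown efficiency, which may be discontinuous and may depend on a latent environment. Its relative $L^2$ deviation from a constant is at most $\delta_j$. Let $\gamma=1$ for $k=2$ and $\gamma=3/2$ for $k\ge3$. After any event-level selection that is smooth at scale $\ell$, a spurious bump of width $h\le\ell$ has height at most of order $\delta_1\cdots\delta_k\{h^\gamma+(h/\ell)^{2\gamma}\}$, up to an arbitrarily high power of $h/\ell$. For $\delta_j\le1$ and small $h$, this order is attained even by exactly decorrelated selections. If moreover $\delta_1\cdots\delta_k$ is at least a fixed power of $h$, the minimax detectable strength of a smooth resonance from $n\gtrsim1/h$ events is of order $\sqrt{h/n}+\delta_1\cdots\delta_k h^{1+\gamma}$. A sideband counting experiment attains this rate.

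## 1 Introduction

A heavy particle produced in a collider is seen only through its decay products, which often form jets. Its signature is a narrow excess in the distribution of their invariant mass. To find the excess, one predicts the background in a signal region from the neighbouring sidebands. This requires the background to have no narrow structure of its own.

Before the test, events are filtered by classifiers. Some act on one jet at a time and are called taggers, while others act on the whole event. Filtering can carve a bump into the background, an effect called *sculpting*.

Chakravarti, Kania, Behnke, Kuusela and Wasserman (2024) address sculpting with CDOT, an optimal transport map that makes a classifier independent of the mass under a simulated background. They then apply a counting test with a polynomial background. In a four-jet example, they find that the test stays valid when the map is learned on events with three $b$-jets and used on events with four. They leave open both the effect of other misspecifications and the effect of estimating the map.

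Both issues lead to one question: when the simulation is wrong, why should the selected spectrum be smooth at all? Assuming that the simulation error is smooth only moves the question, since jet efficiencies contain thresholds, detector gaps and the outputs of neural networks.

We show that smoothness follows from kinematics when the rough errors act on each jet separately. Such errors can combine into a plane wave in the total four-momentum. The surfaces of constant mass are curved, so a plane wave stays in phase with them only on a small patch. Our contributions, all within the model of Section 2, are the following.

1. **Smoothness of the background.** Arbitrary per-jet efficiencies leave the mass spectrum of three or more jets with $3/2$ derivatives. For two jets the exponent is $1$. Neither exponent can be improved.

2. **Robustness of per-jet decorrelation.** The rough part of the spectrum is bounded by the *product* of the $k$ per-jet errors. This covers both misspecification and estimation error in per-jet transport maps.

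3. **A sharp law for event-level classifiers.** The leading term of the worst-case sculpting at width $h$ is unchanged until the selection resolves scales below $\sqrt h$. It then grows like $(h/\ell)^{2\gamma}$. Exact decorrelation from the mass does not reduce this order.

4. **Optimality of counting experiments under misspecification.** A sideband count is valid in finite samples. Under the conditions of Theorem 4, no test based on the jet momenta improves on its sensitivity by more than a constant factor.

### 1.1 Related work

#### 1.1.1 Signal detection

The efficiency results of Chakravarti et al. (2024) assume a known or parametric spectrum after selection. Manole et al. (2024) estimate the four-$b$-jet background from the three-$b$-jet sample. Banerjee and Algeri (2026) handle an unknown background using either a background-only sample or a conservative postulated shape. Mukherjee and Caldwell (2026) assume local smoothness, and Yi, Alison and Kuusela (2026) treat an imperfect background model by smearing the data. To our knowledge, the smoothness of the spectrum has not previously been derived for rough efficiencies, and the resulting detection boundary is new.

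#### 1.1.2 Decorrelation

Existing methods modify the inputs (Dolen et al., 2016), penalize dependence (Kasieczka and Shih, 2020), or transport the output (Algren et al., 2024; Chakravarti et al., 2024). Decorrelating a tagger from the kinematics of its own jet is established practice. Kitouni et al. (2021) observed that a search needs only smooth dependence on the mass. We give worst-case guarantees for this smoothness. Their product form resembles double robustness (Bang and Robins, 2005).

#### 1.1.3 Harmonic analysis

The principle that curvature smooths the distribution of a distance goes back to Falconer (1985) and Mattila and Sjölin (1999). Greenleaf, Iosevich and Taylor (2021) treat more general configurations. For two jets and no event-level selection, our upper bound is an instance of this principle. The decomposition at scale $\sqrt h$ is familiar from Fourier integral operators (Seeger, Sogge and Stein, 1991).

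For three or more jets we use two endpoint theorems, stated in Appendix A. The first is Tao's (2001) endpoint of Wolff's (2001) bilinear estimate for the cone. The second is the endpoint multilinear Kakeya inequality (Bennett, Carbery and Tao, 2006; Guth, 2010; Carbery and Valdimarsson, 2013).

## 2 Data model

An event is $p=(p_1,\dots,p_k)$, where $p_j\in\mathbb R^3$ is the momentum of a massless jet. Its invariant mass $M$ is given by
$$
M(p)^2=\Big(\sum_j|p_j|\Big)^2-\Big|\sum_jp_j\Big|^2=2\sum_{i<j}\big(|p_i||p_j|-p_i\cdot p_j\big).
$$
Let $\Omega$ be the set of events whose momenta are nonzero and have pairwise distinct directions. For integrable $F$ on $\Omega$, the *spectrum* $\mathcal SF$ is the density of the image of $F\,dp$ under $M$.

Fix a reference probability density $\rho\in C_c^\infty(\Omega)$. For a function $u$ of one momentum, $\|u\|$ is its root mean square over a fixed ball containing all momenta that occur in $\operatorname{supp}\rho$.

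**Definition 1.** The background class $\mathcal B(\delta)$ consists of the probability densities
$$
b(p)=\frac1{c_b}\,\rho(p)\;\mathbb E\prod_{j=1}^k\big(1+u_j(p_j)\big),\qquad c_b\ge\tfrac12 .
$$
Here $(u_1,\dots,u_k)$ is any random tuple of measurable functions with $u_j\ge-1$ and $\|u_j\|\le\delta_j$. We write $\Delta=\delta_1\cdots\delta_k$.

The randomness represents a latent environment, such as the running conditions of the detector. It may couple the $u_j$ arbitrarily. Two cases are of particular interest.

**Arbitrary taggers.** Suppose that, given the momenta and the environment, the jets pass independently with probabilities $e_j(p_j)$. Suppose that a fraction $\varepsilon$ of events survives. Taking $1+u_j=e_j/\varepsilon^{1/k}$ shows that the surviving events have a density in $\mathcal B(\delta)$ with $\delta_j=\varepsilon^{-1/k}$. Nothing else about the taggers needs to be known.

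**Taggers decorrelated by optimal transport.** Let the score $Z_j$ of jet $j$ have true conditional cdf $F_j(z\mid p_j)$. Let $\widehat F_j$ be a continuous conditional cdf estimated from simulation. CDOT with protected variable $p_j$ keeps the jet when $\widehat F_j(Z_j\mid p_j)>1-\varepsilon_j$. If this is the only per-jet factor, we may take $1+u_j=e_j/\varepsilon_j$. Evaluating both cdfs at the threshold gives
$$
|u_j(p_j)|\le\varepsilon_j^{-1}\sup_z\big|\widehat F_j(z\mid p_j)-F_j(z\mid p_j)\big|.\tag{1}
$$
Thus $\delta_j$ measures simulation error and estimation error together.

## 3 Methods

We observe $n$ independent tagged events from $(1-\lambda)b+\lambda s$, where $b\in\mathcal B(\delta)$ is unknown and $s$ is the signal. We test $H_0:\lambda=0$ by applying an event-level selection and then comparing a signal bin with its sidebands.

Throughout, $K\ge4$ is a fixed even integer, $\delta_j\le\Gamma$ for a fixed $\Gamma$, and
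$$
\gamma=1\quad(k=2),\qquad\gamma=\tfrac32\quad(k\ge3).
$$
Constants never depend on $n,h,\ell,\delta$ or the level $\alpha$. In Theorems 1 and 3, they depend only on $k$, $K$, $\Gamma$, the support of $\rho$, and bounds on finitely many derivatives of $\rho$. In particular, $\rho$ itself need not be known.

### 3.1 Sculpting after signal enrichment and decorrelation

**Definition 2.** A *selection of resolution* $\ell\in(0,1]$ is a smooth function $A:\Omega\to[0,1]$ whose partial derivatives of each order $i\le3k+K$ are bounded by $\ell^{-i}$ on $\operatorname{supp}\rho$. It is *decorrelated* if $\mathbb E_\rho[A\mid M]$ is constant.

The value $A(p)$ is the probability of keeping the event. We measure sculpting on an interval $I$ by the error of the best polynomial background:
$$
d_I(f)=\inf_{\deg P<K}\ \sup_I|f-P|.
$$

**Theorem 1.** *Let $b\in\mathcal B(\delta)$ and let $A$ have resolution $\ell$. The spectrum $\mathcal S(Ab)$ is continuous and bounded by $C$. On every interval $I$ of length $h$,*
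$$
d_I\big(\mathcal S(Ab)\big)\le C\,\mathcal E(h),\qquad
\mathcal E(h)=\Delta\Big\{h^\gamma+\Big(\frac h\ell\Big)^{2\gamma}\Big\}+\Big(\frac h\ell\Big)^K.
$$
*For $k\ge3$, the spectrum has a derivative that is Hölder continuous of order $1/2$.*

The proof is in Appendix B. The last term of $\mathcal E$ is the ordinary Taylor error of a smooth spectrum. The rough term vanishes if even one $\delta_j$ is zero.

Theorem 1 does not assume that $A$ is decorrelated. The next result, proved in Appendix C, shows that this assumption would not improve the leading term.

**Theorem 2.** *Suppose that $\mathcal S\rho(m_0)>0$. There are $c,h_0>0$ with the following property. Let $h\le h_0$, $h\le\ell\le1$ and all $\delta_j\le1$, and let $I$ be the interval of length $h$ centred at $m_0$. Then some $b\in\mathcal B(\delta)$ and some decorrelated selection $A$ of resolution $\ell$ satisfy*
$$
d_I\big(\mathcal S(Ab)\big)\ge c\,\Delta\Big\{h^\gamma+\Big(\frac h\ell\Big)^{2\gamma}\Big\}.
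$$

Every decorrelated selection is a CDOT cut on a randomized score. Indeed, let $\varepsilon$ be its efficiency. Draw the score uniformly from $(1-\varepsilon,1)$ with probability $A(p)$, and uniformly from $(0,1-\varepsilon)$ otherwise. Under $\rho$ this score is independent of $M$, so CDOT leaves it unchanged.

### 3.2 Signal detection via a counting experiment

Use the bins $I_i=m_0+ih+[-h/2,h/2)$ for $|i|\le K/2$. The signal region is $I_0$, and the other bins form the control region. For observed events $p^{(1)},\dots,p^{(n)}$, define
$$
w=\sum_{|i|\le K/2}(-1)^i\frac{\binom K{K/2+i}}{\binom K{K/2}}\mathbf 1_{I_i},
\qquad
T=\frac1n\sum_{t=1}^nA(p^{(t)})\,w\big(M(p^{(t)})\big).
$$
Thus $nT$ is the selected count in the signal region minus its polynomial prediction from the sidebands. Put
$$
\beta=\sqrt{\frac{h\log(1/\alpha)}n}+h\,\mathcal E(h).
$$

**Theorem 3.** *Let $\alpha\le1/8$ and $nh\ge\log(1/\alpha)$. There are constants $C_1,C_2$ such that the test rejecting when $T>C_1\beta$ has level $\alpha$ for every $b\in\mathcal B(\delta)$. For every such $b$ and every signal $s$ with mass in $I_0$, its power is at least $1-\alpha$ whenever $\lambda\,\mathbb E_sA\ge C_2\beta$.*

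For the converse, consider a smooth resonance of width $h$:
$$
s_h(p)\propto\rho(p)\,g(p)\,\psi\Big(\frac{M(p)-m_0}h\Big).\tag{2}
$$
Here $\psi\in C_c^\infty(-\frac12,\frac12)$ is nonnegative and nonzero. The function $g\ge0$ is smooth, with $\rho g>0$ somewhere on $\{M=m_0\}$. Both are fixed.

Let $\lambda^*$ be the infimum of the strengths $\lambda$ for which some test has level $\alpha$ on $\mathcal B(\delta)$ and power at least $1-\alpha$ against $(1-\lambda)b+\lambda s_h$ for all $b\in\mathcal B(\delta)$. The test may use all the momenta, and it may know $\rho$ and $s_h$.

**Theorem 4.** *Let $h$ be sufficiently small, $\alpha\le1/8$, $nh\ge\log(1/\alpha)$, all $\delta_j\le1$, and $\Delta\ge h^{K-2}$. Then*
$$
\lambda^*\asymp\sqrt{\frac{h\log(1/\alpha)}n}+\delta_1\cdots\delta_k\,h^{1+\gamma},
$$
*and the counting test with $A\equiv1$ attains this rate. Moreover, for $\lambda\le c\Delta h^{1+\gamma}$, the density $(1-\lambda)\rho+\lambda s_h$ itself belongs to $\mathcal B(\delta)$.*

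Both theorems are proved in Appendix D. Since $K$ is arbitrary, the condition on $\Delta$ allows any fixed power of $h$. The last assertion says that a weaker resonance can be imitated exactly, in the joint distribution of all the momenta, by per-jet errors.

## 4 Application to the four-jet search

Take $k=4$. Suppose that $h\le n^{-a}$ for some $a>0$, and choose $K$ large enough that the Taylor error is negligible.

**Without decorrelation.** With $A\equiv1$, the ratio of the systematic term to the statistical term is of order $\Delta\sqrt{nh^4}$. Hence, if $nh^4\to0$, taggers of fixed overall efficiency need no decorrelation, however they were trained. For two jets the corresponding condition is $nh^3\to0$.

**With per-jet decorrelation.** Suppose that (1) gives $\delta_j\lesssim N^{-\kappa}$, where $N$ is the simulation size. The error of the transport maps is then negligible once $N\gg(nh^4)^{1/(8\kappa)}$. For $\kappa\ge1/8$, this permits a simulation much smaller than the data set.

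**With an event-level classifier.** The leading worst-case spurious signal strength is of order $\Delta(h^{5/2}+h^4/\ell^3)$. Smoothing the final selection to resolution $\sqrt h$ reduces it to the order $\Delta h^{5/2}$, which is unavoidable.

## 5 Discussion

In this model, the robustness of a resonance search has two sources. The curvature of the mass surfaces gives the factor $h^\gamma$, and the separate action of the errors on each jet gives the factor $\Delta$. The choice of protected variable matters. If the total energy replaces the mass, the construction in Lemma 3 needs only a one-dimensional Fourier transform. It then produces bumps of height of order $\Delta$ at every small width.

The results have several limits. The jets are massless, and $\rho$ is smooth in all the momenta, which excludes exact transverse momentum balance. Per-jet cuts may be discontinuous, but event-level cuts must be smooth. The theorems therefore cover neither a hard cut on an event-level random forest nor a search in the mass of a single jet.

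The lower bound in Theorem 4 uses a continuum of environments, and a smaller background class may allow better tests. Finally, we have not computed the constants, which a numerical application would require.

# Supplementary material

## A Geometry of the invariant mass

### A.1 Additive coordinates

A *box* is a product $B=B_1\times\dots\times B_k\subset\Omega$ of congruent closed cubes. The sets of directions of its factors are compact and pairwise disjoint. The interiors of finitely many boxes cover $\operatorname{supp}\rho$.

Put $D=2\gamma+1$. On each box we write
$$
M(p)=\Phi(y(p)),\qquad y(p)=\sum_jy_j(p_j)\in U\subset\mathbb R^D,
$$
with $y=(y_0,y')$. We also define an auxiliary function $\Psi$ and a coordinate $v\in\mathbb R^{D-1}$.

**Three or more jets.** Take $y_j(p_j)=(|p_j|,p_j)$ and $U=\{y_0>|y'|\}$. Let $\Phi=\Psi=(y_0^2-|y'|^2)^{1/2}$ and $v=y'/y_0$. Then $\nabla\Psi=(1,-v)/\sqrt{1-|v|^2}$.

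**Two jets.** Choose a direction that occurs in neither cube. Let $z_j\in\mathbb R^2$ be the stereographic coordinate of $p_j/|p_j|$ from that pole, and put $e^{\sigma_j}=2|p_j|/(1+|z_j|^2)$. The chordal distance formula gives
$$
M^2=e^{\sigma_1+\sigma_2}|z_1-z_2|^2.
$$
Take $y_1=(\sigma_1,z_1)$, $y_2=(\sigma_2,-z_2)$ and $U=\{y'\ne0\}$. Let $\Phi=e^{y_0/2}|y'|$, $\Psi=\log\Phi$ and $v=y'$. Then $\nabla\Psi=(1/2,v/|v|^2)$.

In both cases $(\Phi,v)$ are smooth coordinates on $U$, and $\nabla\Psi$ depends only on $v$. The formulas also show that the unit normal $\mathbf n=\nabla\Phi/|\nabla\Phi|$ determines $v$ smoothly. Hence
$$
(\Phi,\mathbf n):U\to\mathbb R\times S^{D-1}\ \text{ is a diffeomorphism onto its image.}\tag{3}
$$
The map $p\mapsto y(p)$ is a submersion. For $k=2$, each $y_j$ is a diffeomorphism onto its image. For $k\ge3$, the tangent spaces of the light cone at two different directions span $\mathbb R^4$.

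We also need a differentiation rule. On $\Omega$ we have $p_l\cdot\nabla_{p_l}M>0$. The vector field $X_l=(p_l\cdot\nabla_{p_l}M)^{-1}p_l\cdot\nabla_{p_l}$ is therefore smooth, and $X_lM=1$. Let $a\in C_c^\infty(\Omega)$, and let $H$ be locally integrable and independent of $p_l$. Integration by parts in $p_l$ gives, in the sense of distributions,
$$
\big(\mathcal S(aH)\big)^{(i)}=(-1)^i\,\mathcal S\big(H\,(X_l^*)^ia\big).\tag{4}
$$

### A.2 Multilinear estimates

Define $E_jf(\xi)=\int f(p_j)e^{i\xi\cdot y_j(p_j)}\,dp_j$. For $k\ge3$ this is the extension operator $E$ of the light cone in $\mathbb R^4$. We use the following published results.

**Theorem A** (Tao, 2001, Theorem 1.1, in three space dimensions with equal frequencies). *Let $\Sigma=\{p\in\mathbb R^3:1\le|p|\le2,\ \angle(p,e_1)\le\pi/8\}$. If $f$ is supported in $\Sigma$ and $g$ in $-\Sigma$, then*
$$
\|Ef\,Eg\|_{L^{3/2}(\mathbb R^4)}\le C\|f\|_2\|g\|_2.
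$$

**Theorem B** (Guth, 2010; Carbery and Valdimarsson, 2013, Theorem 1). *Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be countable families of $R$-neighbourhoods of lines in $\mathbb R^4$, with weights $a_T\ge0$. Suppose that any three unit directions, one from each family, span a volume of at least $c_0>0$. Then*
$$
\int_{\mathbb R^4}\prod_{j=1}^3\Big(\sum_{T\in\mathcal T_j}a_T\mathbf 1_T\Big)^{1/2}\le C(c_0)\,R^4\prod_{j=1}^3\Big(\sum_{T\in\mathcal T_j}a_T\Big)^{1/2}.
$$

Fix a box. For small $r$, divide all the $B_j$ into congruent cubes $Q$ with side in $[r/2,r]$. Put
$$
S_jf=\Big(\sum_{Q\subset B_j}|E_j(f\mathbf 1_Q)|^2\Big)^{1/2}.
$$

**Lemma 1.** *Let $f_j\in L^2(B_j)$.*

*(a) The images of $\prod_j|f_j(p_j)|\,dp$ under $y$ and under $M$ have densities bounded by $C\prod_j\|f_j\|_2$.*

*(b) We have*
$$
\int_{\mathbb R^D}(1+r^2|\xi|)^{-2}\prod_jS_jf_j(\xi)\,d\xi\le C\,r^{3k/2-D}\prod_j\|f_j\|_2.
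$$

*Proof of (a).* By the coarea formula, it suffices to treat $y$. For $k=2$, the density is a convolution of two $L^2$ functions, so Cauchy–Schwarz applies.

Let $k\ge3$. A Lorentz transformation and a dilation send any two nonparallel future null vectors to $\frac32(1,\pm e_1)$. These maps preserve $dp/|p|$ up to a constant. By compactness and a finite decomposition, Theorem A therefore holds for functions supported in $B_i$ and $B_j$ whenever $i\ne j$.

Write $V_j=E|f_j|$. Hölder's inequality gives
$$
\|V_1V_2V_3\|_1\le\big(\|V_1V_2\|_{3/2}\|V_2V_3\|_{3/2}\|V_1V_3\|_{3/2}\big)^{1/2}\le C\prod_{j\le3}\|f_j\|_2.
$$
For $j>3$ we use $\|V_j\|_\infty\le C\|f_j\|_2$. Fourier inversion now bounds the density.

*Proof of (b).* For $k=2$, Plancherel's theorem gives $\|S_jf_j\|_2\le C\|f_j\|_2$, and Cauchy–Schwarz finishes the proof. In general $S_jf_j\le r^{3/2}\|f_j\|_2$ pointwise, so the remaining cases reduce to $k=3$.

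It suffices to bound the unweighted integral on each slab $|\xi_0-t|\le r^{-2}$, because the weights are summable over slabs. Multiplying $f_j$ by $e^{it|p_j|}$ reduces this to $t=0$.

Let $\omega_Q$ be the direction of the centre of $Q$. On $Q$ we have $|p_j|=\omega_Q\cdot p_j+r^2d(p_j)$ with $|d|\le C$. Expanding $e^{i\xi_0r^2d}$ in a power series gives, on the slab,
$$
S_jf\le\sum_{i\ge0}\frac{\widetilde S_j(fd^i)}{i!},\qquad
(\widetilde S_jf)^2=\sum_Q\big|H_Q(\xi'+\xi_0\omega_Q)\big|^2,
$$
where $H_Q(x)=\int_Qf(p_j)e^{ix\cdot p_j}\,dp_j$. Since $\|fd^i\|_2\le C^i\|f\|_2$, it is enough to prove the bound for $\widetilde S_j$.

Multiplying $f\mathbf 1_Q$ by a smooth bump equal to one on $Q$ does not change it. By Cauchy–Schwarz, $|H_Q|^2$ is therefore at most its own convolution with $Cr^3(1+r|x|)^{-4}$. Tile $\mathbb R^3$ by cubes $J$ of side $1/r$. Plancherel's theorem then gives
$$
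\sum_J\sup_J|H_Q|^2\le Cr^3\|f\mathbf 1_Q\|_2^2.
$$
The set $\{\xi:\xi'+\xi_0\omega_Q\in J\}$ lies in a tube of radius $C/r$ with direction $(1,-\omega_Q)$. Thus $(\widetilde S_jf_j)^2\le\sum_Ta_T\mathbf 1_T$, where $\sum_Ta_T\le Cr^3\|f_j\|_2^2$.

Three distinct points of a sphere are never collinear. Hence the directions from the three families are linearly independent, uniformly by compactness. Theorem B gives the required bound $Cr^{-4}r^{9/2}\prod_j\|f_j\|_2$. ∎

## B Proof of Theorem 1

Set each $u_j$ to zero outside the ball used to define $\|u_j\|$. We may assume that $\ell$ is below a small fixed constant, since this changes only $C$.

Choose an even Schwartz function $\varphi^0$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\varphi$ by $\widehat\varphi(\tau)=\widehat{\varphi^0}(\tau)-\widehat{\varphi^0}(2\tau)$, and put $\varphi_\Lambda(t)=\Lambda\varphi(\Lambda t)$.

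**Lemma 2.** *Let $a$ be smooth and supported in a box, with derivatives of order $i\le3k+1$ bounded by $C\ell^{-i}$. Put $f=\mathcal S(a\prod_ju_j)$. For $\Lambda\ge1/\ell$,*
$$
\|f*\varphi_\Lambda\|_\infty\le C\big\{\Lambda^{-\gamma}+(\Lambda\ell)^{-2\gamma}\big\}\prod_j\|u_j\|_2.
$$

*Proof.* Put $r=\min(\ell,\Lambda^{-1/2})$ and $\theta=1/(\Lambda r)$. Then $r\le\theta\le1$ and $\Lambda r^2\le1$. Fix $m$. We must bound $|f*\varphi_\Lambda(m)|$ by $C\theta^{D-1}\prod_j\|u_j\|_2$.

*Step 1: localization.* Divide the box into cells $\mathbf Q=Q_1\times\dots\times Q_k$ as in Appendix A.2. Assign each cell to a point $q\in r\mathbb Z^D$ such that $|y(p)-q|\le Cr$ on the cell, and write $\mathbf Q\to q$. Take a fixed smooth, compactly supported $\chi$ equal to one on the ball of radius $C$. On such a cell, $\varphi_\Lambda(M-m)=G_q(y(p))$, where
$$
G_q(y)=\varphi_\Lambda(\Phi(y)-m)\,\chi\big((y-q)/r\big).
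$$
Since $r$ is small, these functions are all supported in one compact subset of $U$.

Multiply $a$ by a cutoff equal to one on $\mathbf Q$, and expand it in a Fourier series on the doubled cell. The frequencies are indexed by $\nu\in\mathbb Z^{3k}$ and are the same for all cells. The coefficients are at most $C(1+|\nu|)^{-3k-1}$, which is summable. Each exponential factors over the jets and can be absorbed into the $u_j$.

By Fourier inversion of $G_q$, it therefore suffices to show, for all $f_j\in L^2(B_j)$, that
$$
\int\sum_q|\widehat G_q(\xi)|\sum_{\mathbf Q\to q}\prod_j|E_j(f_j\mathbf 1_{Q_j})(\xi)|\,d\xi\le C\theta^{D-1}\prod_j\|f_j\|_2.\tag{5}
$$

*Step 2: the inner sum.* For nonnegative numbers $F_j(Q)$, apply Lemma 1(a) to the functions $\sum_QF_j(Q)\mathbf 1_Q$. Integrating the resulting density over the ball of radius $Cr$ about $q$ gives
$$
r^{3k}\sum_{\mathbf Q\to q}\prod_jF_j(Q_j)\le Cr^D\prod_j\Big(r^3\sum_QF_j(Q)^2\Big)^{1/2}.
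$$
So the inner sum in (5) is at most $Cr^{D-3k/2}\prod_jS_jf_j(\xi)$.

*Step 3: the outer sum.* We claim that
$$
\sum_q|\widehat G_q(\xi)|\le C\theta^{D-1}(1+r^2|\xi|)^{-2}.\tag{6}
$$
Write $\varphi_\Lambda(t)=(2\pi)^{-1}\int\widehat\varphi(\tau/\Lambda)e^{i\tau t}d\tau$, and substitute $y=q+rx$. The function
$$
\tau\{\Phi(q+rx)-\Phi(q)-r\nabla\Phi(q)\cdot x\}
$$
has bounded derivatives in $x$, because $|\tau|r^2\le2$. Integration by parts in $x$ gives, for every $L$,
$$
|\widehat G_q(\xi)|\le Cr^D\int_{\Lambda/2\le|\tau|\le2\Lambda}\big(1+r|\tau\nabla\Phi(q)-\xi|\big)^{-L-2}d\tau\le Cr^{D-1}(1+rd_q)^{-L}.
$$
Here $d_q$ is the distance from $\xi$ to $\{\tau\nabla\Phi(q):\Lambda/2\le|\tau|\le2\Lambda\}$.

The coarea formula, the decay of $\varphi$ and the inequality $\Lambda\ge1/r$ also give
$$
|\widehat G_q(\xi)|\le\|G_q\|_1\le Cr^{D-1}\big(1+|\Phi(q)-m|/r\big)^{-L}.
$$
Together these bounds give $|\widehat G_q(\xi)|\le Cr^{D-1}t_q^{-L}$, where
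$$
t_q=1+rd_q+|\Phi(q)-m|/r.
$$

Let $\xi\ne0$ and suppose that $t_q\le t$. Then $|\Phi(q)-m|\le tr$, and $\mathbf n(q)$ is within $Ct\theta$ of $\pm\xi/|\xi|$. Because $r\le\theta$, the same bounds hold, up to constants, throughout the lattice cube at $q$. By (3), these cubes lie in a set of volume at most $Ct^Dr\theta^{D-1}$. There are thus at most $Ct^D(\theta/r)^{D-1}$ such points $q$.

Also $t_q\ge c(1+r^2|\xi|)$, since $\Lambda\le r^{-2}$. Taking $L=D+3$ and summing over dyadic $t$ proves (6).

Steps 2 and 3, followed by Lemma 1(b), give (5), because the powers of $r$ cancel. ∎

*Proof of Theorem 1.* Lemma 1(a) shows that the spectrum is bounded. This also settles the bound on $d_I$ when $h>\ell$, so let $h\le\ell$.

Fix the environment and expand $\prod_j(1+u_j)$. The polynomials constructed below depend linearly on each term, so they can be averaged over the environment at the end.

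Consider first a term that omits some $u_l$. By (4) and Lemma 1(a), its spectrum has $K$th derivative bounded by $C\ell^{-K}$. Its Taylor polynomial has error at most $C(h/\ell)^K$ on $I$.

The remaining term has spectrum $f=\mathcal S(\rho A\prod_ju_j)$. Decompose $f=\sum_\Lambda f_\Lambda$ over $\Lambda=2^i/\ell$, $i\ge0$. The first piece is the convolution with $\varphi^0$ rescaled to width $\ell$, and the others are $f*\varphi_\Lambda$. Lemma 1(a) bounds the first piece by $C\Delta$. A partition of unity and Lemma 2 bound the others. Hence, for every $\Lambda$,
$$
\|f_\Lambda\|_\infty\le C\Delta\{\Lambda^{-\gamma}+(\Lambda\ell)^{-2\gamma}\}.\tag{7}
$$
The series converges uniformly, so $f$ is continuous.

Bernstein's inequality for band-limited functions gives $\|f_\Lambda^{(i)}\|_\infty\le C\Lambda^i\|f_\Lambda\|_\infty$. Approximate $f_\Lambda$ by its Taylor polynomial when $\Lambda h\le1$, and by zero otherwise. Since $K>2\gamma$, the total error is at most
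$$
C\sum_\Lambda\min\{1,(\Lambda h)^K\}\|f_\Lambda\|_\infty\le C\Delta\{h^\gamma+(h/\ell)^{2\gamma}\}.
$$

Finally, let $\gamma=3/2$. By (7), $\sum_\Lambda f_\Lambda'$ converges uniformly. Its increment over a distance $t$ is at most $C_\ell\sum_\Lambda\Lambda^{-1/2}\min(1,\Lambda t)\le C_\ell' t^{1/2}$. ∎

## C Sharpness of the sculpting bound

We use two elementary facts.

First, let $\phi_j$ be real functions with $|\phi_j|\le1$, and let all $\delta_j\le1$. Draw signs $\epsilon_j$ uniformly subject to $\prod_j\epsilon_j=1$. Every nonempty proper subproduct of the signs has mean zero. Hence the functions $u_j=\epsilon_j\delta_j\phi_j$ are admissible in Definition 1 and satisfy
$$
\mathbb E\prod_j(1+u_j)=1+\Delta\prod_j\phi_j.\tag{8}
$$

Second, suppose that $f$ alternates in sign at $K+1$ points of $I$, with $|f|\ge t$ at each. Then $d_I(f)\ge t$, because a closer polynomial would have $K$ sign changes.

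### C.1 Exact imitation of a resonance

**Lemma 3.** *Fix real functions $g\in C^\infty(\Omega)$ and $\psi\in C_c^\infty(\mathbb R)$. There is $c>0$ such that, for $h\le1$, all $\delta_j\le1$ and $0\le t\le c\Delta h^\gamma$, some random tuple with $|u_j|\le\delta_j$ satisfies*
$$
\mathbb E\prod_j(1+u_j)=1+t\,g\,\psi\big((M-m_0)/h\big)\quad\text{on }\operatorname{supp}\rho.
$$

*Proof.* On a box, write $\psi((M-m_0)/h)=F(y(p))$, where $F=\chi\,\psi((\Phi-m_0)/h)$ and $\chi\in C_c^\infty(U)$ equals one on $y(B)$. The derivatives of $F$ of order $i$ have $L^2$ norm at most $Ch^{1/2-i}$. Therefore
$$
\|\widehat F\|_1\le\big\|(1+h|\xi|)^{-D}\big\|_2\,\big\|(1+h|\xi|)^D\widehat F\big\|_2\le Ch^{-D/2}h^{1/2}=Ch^{-\gamma}.
$$

Take a smooth partition of unity on $\operatorname{supp}\rho$ subordinate to the interiors of finitely many boxes. On its box, each piece of $g$ has an absolutely convergent Fourier series. The terms of this series factor over the jets, as do the indicator of the box and $e^{i\xi\cdot y(p)}$. Splitting each factor into real and imaginary parts gives
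$$
g\,\psi\big((M-m_0)/h\big)=\int\prod_j\phi_{j,\omega}(p_j)\,\mu(d\omega)\quad\text{on }\operatorname{supp}\rho.
$$
Here the $\phi_{j,\omega}$ are real and bounded by one, and $\mu$ is a positive measure of total mass $W\le Ch^{-\gamma}$.

The case $t=0$ is trivial. Otherwise, draw $\omega$ from $\mu/W$, multiply $\phi_{1,\omega}$ by $tW/\Delta\le1$, and apply (8). ∎

### C.2 Proof of Theorem 2

**The case $\ell\ge\sqrt h$.** Take $A\equiv1$. Apply Lemma 3 with $g=1$, $t=c\Delta h^\gamma$, and a function $\psi$ that alternates between $\pm1$ at $K+1$ points of $(-\frac12,\frac12)$. For small $h$, the resulting density $b$ has $c_b\in[\frac12,2]$, and
$$
c_b\,\mathcal Sb(m)-\mathcal S\rho(m)=t\,\mathcal S\rho(m)\,\psi\big((m-m_0)/h\big).
$$
The right side has $d_I\ge ct$. Since $d_I$ is a seminorm, either $b$ or $\rho$ satisfies the claim. Both belong to $\mathcal B(\delta)$.

**The case $h\le\ell<\sqrt h$.** Put $\theta=h/\ell$, so that $\ell\le\theta\le1$. Choose $p_*$ with $\rho(p_*)>0$ and $M(p_*)=m_0$, and let $y_*$ and $v_*$ be its coordinates.

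Fix a box $B\subset\{\rho>0\}$ centred at $p_*$, small enough that $\mathcal S(\rho\mathbf 1_B)\le\frac12\mathcal S\rho$. This is possible by Lemma 1(a), because $\mathcal S\rho$ is bounded below near $m_0$. Let
$$
\zeta(p)=\zeta_0(p)\,\zeta_1\big((v-v_*)/\theta\big).
$$
Here $\zeta_0$ and $\zeta_1$ are fixed nonnegative smooth bumps, equal to one near $p_*$ and near $0$ respectively, and $\zeta_0$ is supported inside $B$.

Since $p\mapsto(M,v)$ is a submersion, the image of $\rho\zeta_0\,dp$ has a density bounded below near $(m_0,v_*)$. Hence $z=\mathcal S(\rho\zeta)$ satisfies $z\ge c\theta^{D-1}$ on $I$ for small $h$.

Let $L(y)=\nabla\Psi(y_*)\cdot y$, and let $\tau=C_0/h$ for a large constant $C_0$. Define
$$
a=\zeta\,e^{i\tau(\Psi-L)(y(p))},\qquad
H=\mathbf 1_B\,e^{i\tau L(y(p))},\qquad
\bar a(m)=\mathbb E_\rho[a\mid M=m].
$$
The function $H$ is a product over the jets.

Because $\nabla\Psi$ depends only on $v$, the first derivatives of the phase of $a$ are $O(\tau\theta)=O(1/\ell)$ on $\operatorname{supp}\zeta$. Its higher derivatives are $O(\tau)=O(\ell^{-2})$. Thus the derivatives of $a$ of order $i$ are $O(\ell^{-i})$. By (4), the same holds for $\bar a(M)$.

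Now
$$
\mathcal S\big(\rho\,(a-\bar a(M))\,H\big)=e^{i\tau\Psi}z-\bar a\,\mathcal S(\rho H),
$$
where $\Psi$ equals $m$ or $\log m$. The last term has modulus at most $z/2$, since $|\bar a|\le z/\mathcal S\rho$ and $|\mathcal S(\rho H)|\le\mathcal S\rho/2$. For large $C_0$, the real part of the right side therefore alternates in sign at $K+1$ points of $I$, with modulus at least $c\theta^{D-1}$.

Split $a-\bar a(M)$ and the factors of $H$ into real and imaginary parts. One of the resulting terms satisfies
$$
d_I\Big(\mathcal S\big(\rho\,a^\circ\textstyle\prod_j\phi_j\big)\Big)\ge c\theta^{D-1},\tag{9}
$$
where $a^\circ$ is real, $\mathbb E_\rho[a^\circ\mid M]=0$, and the $\phi_j$ are real with $|\phi_j|\le\mathbf 1_{B_j}$.

For a small constant $c_1$, both selections $A^\pm=\frac12\pm c_1a^\circ$ are decorrelated and have resolution $\ell$. By (8), the density $b\propto\rho(1+\Delta\prod_j\phi_j)$ belongs to $\mathcal B(\delta)$. Indeed, $c_b\in[\frac12,\frac32]$, because $\int_B\rho\le\frac12$. Finally,
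$$
\mathcal S(A^+b)-\mathcal S(A^-b)=\frac{2c_1\Delta}{c_b}\,\mathcal S\big(\rho\,a^\circ\textstyle\prod_j\phi_j\big).
$$
By (9), one of $A^\pm$ has $d_I(\mathcal S(A^\pm b))\ge c\Delta(h/\ell)^{2\gamma}$. This is the larger of the two terms in the present case. ∎

## D Signal detection

### D.1 Proof of Theorem 3

The weights of $w$ form a finite difference of order $K$. Hence $w$ is orthogonal to all polynomials of degree below $K$. Also $|w|\le1$, and $w=1$ on $I_0$. Theorem 1, applied to the union of the bins, gives
$$
|\mathbb E_b[Aw(M)]|\le Ch\,\mathcal E(h),\qquad\mathbb E_b[A^2w(M)^2]\le Ch.
$$

Put $x=\log(1/\alpha)$ and $\lambda'=\lambda\,\mathbb E_sA$. Under the mixture, $|\mathbb ET-\lambda'|\le Ch\,\mathcal E(h)$, and each summand has second moment at most $Ch+\lambda'$. By Bernstein's concentration inequality, with probability at least $1-\alpha$,
$$
|T-\mathbb ET|\le C\Big(\sqrt{\frac{(h+\lambda')x}n}+\frac xn\Big)\le\frac{\lambda'}2+C'\sqrt{\frac{hx}n}.
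$$
The last step uses $x/n\le h$.

Thus $|T-\lambda'|\le\lambda'/2+C_1\beta$ with probability at least $1-\alpha$. Taking $\lambda'=0$ gives the level. Taking $\lambda'\ge5C_1\beta$ gives the power. ∎

### D.2 Proof of Theorem 4

For the upper bound, apply Theorem 3 with $A\equiv1$ and $\ell=1$. The Taylor term is absorbed because $h^K\le\Delta h^2\le\Delta h^\gamma$.

For the lower bound, let $c_h$ be the normalizing constant in (2). The spectrum of $\rho g$ is continuous and positive at $m_0$, so $c_h\asymp h$. By Lemma 3,
$$
\frac{\rho+tc_hs_h}{1+tc_h}\in\mathcal B(\delta)\qquad\text{for }0\le t\le c\Delta h^\gamma.
$$
This proves the last assertion of the theorem. Consequently, no level-$\alpha$ test has power above $\alpha$ against $(1-\lambda)\rho+\lambda s_h$ when $\lambda\le c\Delta h^{1+\gamma}$.

It remains to obtain the statistical term. Since $s_h\le C\rho/h$,
$$
\mathrm{KL}\big((1-\lambda)\rho+\lambda s_h\,\big\|\,\rho\big)\le\lambda^2\int\frac{s_h^2}\rho\le\frac{C\lambda^2}h.
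$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-Cn\lambda^2/h)$. For $\alpha\le1/8$, this exceeds $2\alpha$ whenever $\lambda\le c\sqrt{h\log(1/\alpha)/n}$. The larger of the two lower bounds is at least half their sum. ∎
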